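# Convergent Row-Wise Extensions of ADMM Cannot Ignore Inactive Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Xu and Yuan extended the alternating direction method of multipliers (ADMM) to separable convex problems with linear inequality constraints. Their algorithms need a correction step, and they damp the iterates along every constraint, however far it is from being active. We show how far these features can be removed. We consider stationary methods that treat each constraint row by the same rule, with fading memory and a projected linear multiplier update. The rule is linear on clearly active rows and asymptotically linear on clearly inactive rows. In between it may be nonlinear or discontinuous, subject to a linear growth bound. Suppose that such a method, with at least two blocks, converges on all strongly convex quadratic programs. We prove that it must damp motion along an inactive constraint exactly as much as motion along an active one. This damping is at least one quarter of the multiplier step, and the constant is sharp for two blocks. Consequently, $m$ arbitrarily distant constraints can slow any fixed convergent method in the class to a rate $1-O(1/m)$. Moreover, no memoryless Lipschitz rule can keep the subproblems of ADMM and the standard projected multiplier update, leave solutions fixed, agree with ADMM on clearly active rows, and always converge.

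## 1 Introduction

The ADMM of Glowinski and Marrocco [4] splits the augmented Lagrangian method (ALM) for problems with two blocks and linear equality constraints. We study its extensions to the model

$$
\min\Big\{\sum_{i=1}^p\theta_i(x_i)\ \Big|\ \sum_{i=1}^pA_ix_i\ge b,\ x_i\in\mathcal X_i\Big\},\tag{1.1}
$$

where the $\theta_i$ are convex, the $\mathcal X_i$ are closed and convex, and $b\in\mathbb R^m$.

Let us first recall the case $p=1$. Rockafellar's ALM [11] reads

$$
x^k\in\arg\min_{x\in\mathcal X}\Big\{\theta(x)+\tfrac1{2\beta}\big\|[\lambda^{k-1}-\beta(Ax-b)]_+\big\|^2\Big\},\qquad
\lambda^k=[\lambda^{k-1}-\beta(Ax^k-b)]_+.\tag{1.2}
$$

A row with a large multiplier is treated as an equality. A row with a zero multiplier and a large slack drops out of the subproblem.

For general $p$, He, Xu and Yuan [6] proposed a prediction-correction framework, with a primal-dual and a dual-primal specification. Both converge for every $\beta>0$, and their subproblems have the same form as those of ADMM. They differ from (1.2) in two respects: the output of each sweep is corrected, and every row contributes a quadratic term to every subproblem, whether or not it is active. It is natural to ask whether a better rule could remove either feature.

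We answer this question for a class of *row-wise methods*, defined in Section 2, which contains the algorithms of [6]. Such a method has a multiplier step $\sigma$ and two $p\times p$ damping matrices, $H^+$ for active rows and $H^0$ for inactive rows. For $p\ge2$, we prove that convergence on all strongly convex quadratic programs forces three conditions:

- $H^0$ is symmetric;
- $v^TH^0v=v^TH^+v$ whenever the entries of $v$ sum to zero;
- this common value is at least $\sigma/4$ for $v=e_i-e_j$, $i\ne j$.

For the algorithms of [6], both $H^+$ and $H^0$ equal $\beta$ times the primal block of the matrix $\mathcal H$ in their convergence proof. Thus their use of one symmetric matrix for active and inactive rows reflects a necessary condition.

The closest negative results concern individual algorithms. Chen, He, Ye and Yuan [2] showed that the direct three-block ADMM can diverge. Xu and Wang [14] showed that it can fail even when the third block is the slack variable of (1.1) with $p=2$. Ryu [12] characterized the convergent linear two-operator splittings that use each resolvent once and no extra memory. Large families of convergent linear schemes are also known; see [1]. Our conditions apply to nonlinear rules with memory. The second condition, which is the main one, concerns the switching between regimes and cannot be seen by linearizing at a strictly complementary solution.

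We borrow three ideas. The energy view of algorithms is surveyed in [9]. Counterexamples with cyclic symmetry appear in work on the heavy-ball method [5] and on Lur'e systems [8]. Section 3 adapts Tannenbaum's gain-margin argument [13]; related interpolation methods are used for algorithm design in [10].

Section 2 defines the class and states the main theorem. Section 3 treats active rows. Section 4 gives a roadmap for constructing cycles, and Section 5 uses it to finish the proof. Section 6 derives the consequences. Sections 7 and 8 give an overview and conclusions.

## 2 A prototypical row-wise framework

### 2.1 Algorithmic framework

We usually fix one constraint row and drop its index. Then $b$ and $\lambda^k$ are scalars, $u_i^k$ is the corresponding entry of $A_ix_i^k$, and

$$
u^k=(u_1^k,\dots,u_p^k)^T,\qquad r^k=\mathbf 1^Tu^k-b .
$$

We write $\Delta u^k=u^k-u^{k-1}$, and similarly for other sequences. Fix $\varrho\in(0,1)$. All coefficient sequences defining a method are real and $O(\varrho^l)$. A hat denotes their generating function, as in $\hat\tau(w)=\sum_{l\ge0}\tau_lw^l$.

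> **A row-wise method for (1.1).**
>
> 1. (Primal step) For $i=1,\dots,p$, find
> $$x_i^k\in\arg\min\Big\{\theta_i(x_i)+\sum_{j=1}^m\varphi_{ij}^k\big((A_ix_i)_j\big)\ \Big|\ x_i\in\mathcal X_i\Big\}.\tag{2.1}$$
> Each $\varphi_{ij}^k$ is a differentiable convex function on $\mathbb R$. It is chosen from the data of row $j$ alone: $b$, the past $(u^l,\lambda^l)_{l<k}$, and $u_1^k,\dots,u_{i-1}^k$. The rule for this choice is the same for all rows, iterations and problems.
>
> 2. (Dual step) In each row, determine $\lambda^k$ by
> $$\lambda^k\ge0,\quad z^k\ge0,\quad \lambda^kz^k=0,\qquad z^k:=r^k+\sum_{l\ge0}\big(\tau_l\Delta\lambda^{k-l}+c_l^T\Delta u^{k-l}\big).\tag{2.2}$$

We require $\tau_0>0$, so that (2.2) has a unique solution, and $\hat\tau(w)\ne0$ for $|w|\le1$. The *multiplier step* is $\sigma=1/\hat\tau(1)>0$. If $\tau_0$ is the only nonzero coefficient, (2.2) is the standard update

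$$
\lambda^k=[\lambda^{k-1}-\sigma r^k]_+.\tag{2.3}
$$

A *history* consists of a number $b$ and a bounded sequence $(u^l,\lambda^l)_{l\le k}$ satisfying (2.2) at every index. The $u^l$ need not come from an optimization problem. A history determines the *prices* $y_i^k=-(\varphi_i^k)'(u_i^k)$ and a measure of recent motion,

$$
D^k=1+\sum_{l\ge0}\varrho^l\big(\|\Delta u^{k-l}\|+|\Delta\lambda^{k-l}|\big).
$$

As part of the definition, there must be a constant $C$ such that every history satisfies the following.

**(A1) Growth.** $\|y^k-\lambda^k\mathbf 1\|\le CD^k$.

**(A2) Clearly active rows.** If $\lambda^k\ge CD^k$, then

$$
y^k=\lambda^k\mathbf 1-\sum_{l\ge0}\big(H_l^+\Delta u^{k-l}+f_l^+\Delta\lambda^{k-l}\big).
$$

**(A3) Clearly inactive rows.** For each $\varepsilon>0$ there is $C_\varepsilon$, independent of the history, such that $z^k\ge C_\varepsilon D^k$ implies

$$
\Big\|y^k+\sum_{l\ge0}\big(H_l^0\Delta u^{k-l}+f_l^0\Delta\lambda^{k-l}\big)\Big\|\le\varepsilon D^k.
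$$

The *damping matrices* are $H^+=\sum_lH_l^+$ and $H^0=\sum_lH_l^0$. No relation between them is assumed. A method that ignores clearly inactive rows has $H^0=0$.

We call a method *convergent* if $\{x^k\}$ converges, from all initial histories, on every feasible problem (1.1) with strongly convex quadratic $\theta_i$ and polyhedral $\mathcal X_i$. For the concrete methods below, initial histories simply determine a starting point.

### 2.2 The algorithms of He, Xu and Yuan as specifications

Let $L$ be the $p\times p$ lower triangular matrix of ones, and let $\nu\in(0,1)$. In the algorithms of [6, Sections 7 and 8], let $u^k$ denote a row of the predictor and $u^k+d^k$ the same row of the corrected iterate from which it was computed. The primal part of their correction step says

$$
d^k=(I-\nu L^{-T})d^{k-1}-\Delta u^k,\qquad\text{so}\qquad d^k=-\sum_{l\ge0}(I-\nu L^{-T})^l\Delta u^{k-l}.
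$$

The matrix powers decay geometrically and sum to $L^T/\nu$. Let $\lambda^k$ be the first projected multiplier computed after $u^k$. The dual-primal algorithm then becomes

$$
y^k=\lambda^{k-1}\mathbf 1+\beta Ld^k,\qquad \lambda^k=[\lambda^{k-1}-\beta r^k+\nu\beta d_1^k]_+,
$$

and the primal-dual algorithm becomes

$$
y^k=(\lambda^{k-1}+\nu\beta d_1^{k-1})\mathbf 1+\beta Ld^k,\qquad \lambda^k=[\lambda^{k-1}-\beta r^k+\nu\beta d_1^{k-1}]_+.
$$

Both are row-wise methods with $\sigma=\beta$. Their damping matrices are, respectively,

$$
H^+=H^0=\tfrac\beta\nu LL^T\qquad\text{and}\qquad H^+=H^0=\tfrac\beta\nu LL^T+\beta\mathbf 1\mathbf 1^T.\tag{2.4}
$$

### 2.3 Necessary conditions for convergence

**Theorem 2.1.** *Every convergent row-wise method with $p\ge2$ has the following properties.*

1. *$H^0$ is symmetric.*
2. *$v^TH^0v=v^TH^+v$ for every $v\in\mathbb R^p$ with $\mathbf 1^Tv=0$.*
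3. *$(e_i-e_j)^TH^0(e_i-e_j)\ge\sigma/4$ for all $i\ne j$.*

**Remark 2.1.** The ALM (1.2) is a convergent row-wise method with $p=1$ and $H^0=0$. The obstruction therefore comes from splitting.

## 3 Analysis of active rows

We first prove the bound in part 3 for $H^+$. Define

$$
n(w)=\mathbf 1+(1-w)\hat c(w),\qquad
Z(w)=\frac{\big(\mathbf 1-(1-w)\hat f^+(w)\big)n(w)^T}{(1-w)\hat\tau(w)}+(1-w)\hat H^+(w).\tag{3.1}
$$

The function $(1-w)Z(w)$ is analytic near the closed unit disc and equals $\sigma\mathbf 1\mathbf 1^T$ at $w=1$. On a clearly active row, $\partial y^k/\partial u^k=-Z(0)$. Since $y_i^k$ does not depend on $u_j^k$ for $j>i$, the matrix $Z(0)$ is lower triangular.

Let $|w|=1$ and $w\ne1$. Suppose that $a\in\mathbb C^p$ and $\ell\in\mathbb C$ satisfy

$$
n(w)^Ta+(1-w)\hat\tau(w)\ell=0.\tag{3.2}
$$

For large $\kappa$, the data

$$
b=0,\qquad u^k=\operatorname{Re}(aw^{-k}),\qquad \lambda^k=\kappa+\operatorname{Re}(\ell w^{-k})\tag{3.3}
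$$

form a history with $z^k=0$ to which (A2) always applies. Its prices are

$$
y^k=\kappa\mathbf 1-\operatorname{Re}\big(Z(w)aw^{-k}\big).\tag{3.4}
$$

**Lemma 3.1.** *A convergent row-wise method satisfies $(e_i-e_j)^TH^+(e_i-e_j)\ge\sigma/4$ for $i<j$.*

**Proof.** For $\mu>0$ and $0\le\gamma<1$, put

$$
N_\gamma(w)=\begin{pmatrix}Z_{ii}&\gamma Z_{ij}\\ \gamma Z_{ji}&Z_{jj}\end{pmatrix},\qquad
\chi(w)=(1-w)^2\det\big(\mu I+N_\gamma(w)\big).
$$

We claim that $\chi$ has no zero on the unit circle. First, $\chi(1)=\sigma^2(1-\gamma^2)\ne0$. Suppose that $w\ne1$ is such a zero. Let $(\xi_i,\xi_j)$ be a nonzero null vector of $\mu I+N_\gamma(w)$, chosen real if $w=-1$.

Consider a problem with free scalar blocks, two rows and $b=0$. Take $A_i=(1,0)^T$, $A_j=(\gamma,\sqrt{1-\gamma^2})^T$, all other $A_l=0$, and

$$
\theta_l(x_l)=\tfrac\mu2x_l^2+\kappa(1,1)A_lx_l.
$$

Put $x_l^k=\operatorname{Re}(\xi_lw^{-k})$ for $l=i,j$, set the other blocks to zero, and use the multipliers (3.3). By (3.4), these points solve all the subproblems (2.1). They do not converge, which proves the claim.

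By the argument principle, the number of zeros of $\chi$ in the open disc is independent of $\mu$. Suppose that there is a zero $w_\mu$ for every $\mu$. Then $-\mu(1-w_\mu)$ is an eigenvalue of the bounded matrix $(1-w_\mu)N_\gamma(w_\mu)$. Hence $w_\mu\to1$ as $\mu\to\infty$, and the eigenvalues tend to $\sigma(1\pm\gamma)>0$. But $-\mu(1-w_\mu)$ has negative real part. Thus $\chi$ has no zero in the disc.

Taking $\gamma=0$ shows that

$$
G=\frac{Z_{ij}Z_{ji}}{(\mu+Z_{ii})(\mu+Z_{jj})}
$$

is analytic in the disc, and $G(0)=0$ by triangularity. Taking $0<\gamma<1$ shows that $G$ omits $(1,\infty)$. By the open mapping theorem it also omits $1$. Therefore $\sqrt{1-G}$ has positive real part and equals $1$ at the origin. Harnack's inequality gives

$$
1-G(t)\ge\Big(\frac{1-t}{1+t}\Big)^2,\qquad 0<t<1.
$$

For $t$ near $1$, let $\mu\to0$ to obtain

$$
(Z_{ii}Z_{jj}-Z_{ij}Z_{ji})(t)\ge\frac{(1-t)^2Z_{ii}(t)Z_{jj}(t)}{(1+t)^2}.
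$$

As $t\to1$, the right side tends to $\sigma^2/4$. The first term of $Z$ in (3.1) has rank one, so the left side tends to $\sigma(H^+_{ii}+H^+_{jj}-H^+_{ij}-H^+_{ji})$. □

## 4 Roadmap for constructing cycles

We now reduce the construction of a counterexample to a computation on a single row. Let $P\ge3$ be an integer, $\omega=2\pi/P$ and $\zeta=e^{\mathrm i\omega}$. For a $P$-periodic history, the prices are also $P$-periodic. Define

$$
\Phi_i(d)=\frac2P\sum_{k=0}^{P-1}y_i^k\big(u_i^k-u_i^{k+d}\big).
$$

**Lemma 4.1.** *Suppose that, for a finite family of $P$-periodic histories, the sum of $\Phi_i(d)$ over the family is positive for every $i$ and every $d=1,\dots,P-1$. Then the method is not convergent.*

**Proof.** Let every $\mathcal X_i$ be the unit simplex in $\mathbb R^P$, with vertices $\epsilon_k$ indexed modulo $P$. Let $\theta_i=\frac\mu2\|x_i\|^2$. Each history contributes $P$ rows, indexed by $j=0,\dots,P-1$, with its own right-hand side $b$ and with entries

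$$
(A_i)_{jl}=u_i^{j+l}.
$$

At the barycenters of the simplices, the residual of each row is the mean of $r^k$. By (2.2), this equals the mean of $z^k$, which is nonnegative. So the problem is feasible.

Set $x_i^k=\epsilon_k$, and give row $j$ the multiplier $\lambda^{j+k}$. This row follows its history shifted by $j$. Hence (2.2) holds and its prices are $y^{j+k}$. The derivative of the objective of (2.1) at $\epsilon_k$ in the direction $\epsilon_{k+d}-\epsilon_k$ is

$$
-\mu+\frac P2\sum_{\text{family}}\Phi_i(d).
$$

For small $\mu>0$, all these numbers are positive. Thus $\epsilon_k$ is the unique minimizer, and the method cycles through the vertices. □

We say that a periodic history *supplies* $W\in\mathbb C^p$ if

$$
\Phi_i(d)\ge\operatorname{Re}\big(W_i(1-\zeta^{-d})\big)\qquad\text{for all }i\text{ and }d.
$$

If $u^k=\operatorname{Re}(a\zeta^k)$, substitution shows that equality holds with

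$$
W=\bar a\circ Y,\qquad Y=\frac2P\sum_{k=0}^{P-1}y^k\zeta^{-k},\tag{4.1}
$$

where $\circ$ is the entrywise product. One may think of $\operatorname{Re}\mathbf 1^TW$ as the energy that the row feeds into the iteration. The next lemma uses active rows to distribute this energy among the blocks.

**Lemma 4.2.** *Let a row-wise method with $p\ge2$ be convergent, and let $\varepsilon>0$. For all sufficiently large $P$, no $P$-periodic history supplies a vector $W\ne0$ with $\operatorname{Re}\mathbf 1^TW\ge\varepsilon\|W\|$.*

**Proof.** Use the histories (3.3) with $w=\zeta^{-1}$, so that $1-w=\mathrm i\omega+O(\omega^2)$. For them,

$$
Y=\ell\mathbf 1-(1-w)\big(\hat H^+(w)a+\hat f^+(w)\ell\big).
$$

Scaling $(a,\ell)$, and then increasing $\kappa$, multiplies the supplied vector by any positive number we wish. Put $v=e_1-e_2$. We make three kinds of choices, each time adjusting $a_1$ by $O(\omega)$ to satisfy (3.2).

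| $\ell$ | $a$ | Limit of the supplied vector after scaling |
|---|---|---|
| $\pm1,\ \pm\mathrm i$ | $e_j-e_1+O(\omega)$, $j\ge2$ | $\ell(e_j-e_1)$ |
| $1$ | $-(\mathrm i\omega/\sigma)e_1+O(\omega^2)$ | $\mathrm ie_1$ |
| $0$ | $v+O(\omega)$ | $-\mathrm i\,v\circ H^+v$ |

Call the scaled vectors $V_\alpha$. Their limits lie in the real hyperplane

$$
\mathcal V=\{V\in\mathbb C^p\mid\operatorname{Re}\mathbf 1^TV=0\}.
$$

Nonnegative combinations of the first kind give every vector with coordinate sum zero. The other two limits have sums $\mathrm i$ and $-\mathrm i\,v^TH^+v$, and $v^TH^+v>0$ by Lemma 3.1. Hence the limits positively span $\mathcal V$.

Let $\Pi$ be the projection onto $\mathcal V$ along $\mathbb R\mathbf 1$. For large $P$, the convex hull of the vectors $\Pi V_\alpha$ contains a ball in $\mathcal V$ of fixed radius about the origin. Given $W$ as in the statement, we can therefore choose $t_\alpha\ge0$ with

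$$
\sum_\alpha t_\alpha=O(\|W\|),\qquad W+\sum_\alpha t_\alpha V_\alpha=\eta\mathbf 1,\quad\eta\in\mathbb R.
$$

Since $\operatorname{Re}\mathbf 1^TV_\alpha\to0$, we have $p\eta\ge(\varepsilon-o(1))\|W\|>0$. For the given history together with these active histories, the sum of $\Phi_i(d)$ is at least $\eta(1-\cos\omega d)$. Lemma 4.1 now contradicts convergence. □

**Remark 4.1.** The problem in Lemma 4.1 can be made strictly feasible. Append to $x_1$ a free scalar $t$ with coefficient $1$ in every row, and add $\frac12t^2+\kappa t$ to $\theta_1$. Here $\kappa$ is the sum of $y_1^k$ over all rows, which does not depend on $k$. The same cycle occurs with $t=0$.

## 5 Analysis of inactive and switching rows

Throughout this section, the method is convergent and $p\ge2$.

### 5.1 A row that stays inactive

**Lemma 5.1.** *The matrix $H^0$ is symmetric.*

**Proof.** Otherwise there is $a_0\in\mathbb C^p$ with $\operatorname{Im}(a_0^*H^0a_0)>0$. Take $u^k=\operatorname{Re}(a_0\zeta^k)/\omega$ and $\lambda^k=0$. Then $D^k=O(1)$. Choose $b$ so negative that (2.2) holds and the error in (A3) is at most $\omega$. In (4.1), we get $Y=-\mathrm iH^0a_0+O(\omega)$. Thus $\omega W$ is bounded and

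$$
\omega\operatorname{Re}\mathbf 1^TW\to\operatorname{Im}(a_0^*H^0a_0)>0.
$$

This contradicts Lemma 4.2. □

### 5.2 A row that switches

Let a row oscillate in a direction $v$ with $\mathbf 1^Tv=0$. A comparatively small change of its residual decides whether it is active. If the two regimes have different damping, switching between them twice in each half period feeds energy into the oscillation. We now make this precise.

**Lemma 5.2.** *If $v\in\mathbb R^p$ and $\mathbf 1^Tv=0$, then $v^TH^+v=v^TH^0v$.*

**Proof.** Suppose that $h^+=v^TH^+v$ and $h^0=v^TH^0v$ differ. Define

$$
J^+=\{t\mid(h^+-h^0)\sin2t>0\},\qquad J^0=\{t\mid(h^+-h^0)\sin2t<0\}.
$$

Let $h(t)=h^+$ on $J^+$ and $h(t)=h^0$ on $J^0$. Then

$$
\int_0^{2\pi}h(t)\sin t\cos t\,dt=|h^+-h^0|.\tag{5.1}
$$

We will choose a small $\delta>0$, then a large $M$, and finally let $P\to\infty$. Constants in $O(\cdot)$ may depend on $\delta$ and $M$, but not on $P$.

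*Step 1: construction of a history.* Choose smooth $2\pi$-periodic functions $\Lambda,S$ with values in $[0,1]$ and with closed supports in $J^+$ and $J^0$, respectively. Require each to equal $1$ at the points of its set where $|\sin2t|\ge\delta$. For a series $\phi(w)=\sum_l\phi_lw^l$ with absolutely summable coefficients, write

$$
(\phi\star F)(t)=\sum_l\phi_lF(t-l\omega).
$$

The first component $n_1$ of $n$ has finitely many zeros on the unit circle, and $n_1(1)=1$. For each such zero $w_0$, the origin is a convex combination of finitely many powers of $w_0$. So some nonzero polynomial with nonnegative coefficients vanishes at $w_0$. Taking products, we obtain a polynomial $q$ with nonnegative coefficients and $q(1)=1$ such that $g=q/n_1$ is analytic near the circle. The Laurent coefficients of $g$ are real and absolutely summable.

Choose $a\in\mathbb C^p$ with $\omega a=v+O(\omega)$ and $n(\zeta^{-1})^Ta=0$. Put $b=0$ and

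$$
T=M\,g\star\Big(S-\big((1-w)\hat\tau\big)\star\Lambda\Big),
$$

$$
u^k=\operatorname{Re}(a\zeta^k)+T(\omega k)e_1,\qquad \lambda^k=M(q\star\Lambda)(\omega k).
$$

Since $n_1g=q$, substitution in (2.2) gives exactly $z^k=M(q\star S)(\omega k)$. Both $\lambda^k$ and $z^k$ are nonnegative. Their product vanishes for large $P$, because the supports of $\Lambda$ and $S$ are a positive distance apart. We have therefore constructed a $P$-periodic history.

*Step 2: its prices.* The function $T$ and its first two derivatives are $O(1)$. Hence

$$
\Delta u^k=-v\sin\omega k+O(\omega),\qquad \Delta\lambda^k=O(\omega),
$$

$$
\lambda^k=M\Lambda(\omega k)+O(\omega),\qquad z^k=MS(\omega k)+O(\omega).
$$

For large $P$, it follows that $D^k\le D:=2+\|v\|/(1-\varrho)$. This bound does not depend on $\delta$ or $M$. By (A1) and $\mathbf 1^Tv=0$,

$$
y^k=O(1),\qquad |v^Ty^k|\le CD\|v\|\qquad\text{for all }k.\tag{5.2}
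$$

Choose $M>2D\max\{C,C_{\delta/D}\}$. Whenever $|\sin2\omega k|\ge\delta$, either (A2) or (A3) applies and gives

$$
\big|v^Ty^k-h(\omega k)\sin\omega k\big|\le\delta\|v\|+O(\omega).\tag{5.3}
$$

*Step 3: the supplied vector.* By (4.1), the sinusoidal part of $u^k$ contributes $W'=\bar a\circ Y$. We have $\|W'\|=O(1/\omega)$ and

$$
\omega\operatorname{Re}\mathbf 1^TW'=\frac2P\sum_{k=0}^{P-1}v^Ty^k\cos\omega k+O(\omega).
$$

The indices excluded from (5.3) form a fraction at most $\delta+o(1)$ of the period. We use (5.2) on those indices and (5.3) on the others. By (5.1),

$$
\liminf_{P\to\infty}\ \omega\operatorname{Re}\mathbf 1^TW'\ge\frac{|h^+-h^0|}{\pi}-K\delta,
$$

where $K$ is independent of $\delta$ and $M$. Fix $\delta$ so that the right side is positive.

It remains to account for $T$. Taylor's formula on $|t'|\le\pi$ and periodicity give

$$
|T(t+t')-T(t)-T'(t)\sin t'|\le O(1)\,(1-\cos t').
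$$

Its contribution to $\Phi_1(d)$ is therefore at least

$$
-K'(1-\cos\omega d)-\gamma\sin\omega d=\operatorname{Re}\big((-K'+\mathrm i\gamma)(1-\zeta^{-d})\big),
$$

where $K'=O(1)$ and $\gamma=\frac2P\sum_ky_1^kT'(\omega k)=O(1)$.

Thus the history supplies $W=W'+(-K'+\mathrm i\gamma)e_1$. As $P\to\infty$, the ratio $\operatorname{Re}\mathbf 1^TW/\|W\|$ stays above a positive constant. This contradicts Lemma 4.2. □

**Proof of Theorem 2.1.** Parts 1 and 2 are Lemmas 5.1 and 5.2. Part 3 follows from part 2 and Lemma 3.1. □

## 6 Consequences for extensions of ADMM

For $p=2$, write $h^+=v^TH^+v$ and $h^0=v^TH^0v$ with $v=(1,-1)^T$.

### 6.1 The best possible damping

By (2.4), the two-block algorithms of [6] have $h^0/\sigma=1/\nu$. The next theorem determines how far this ratio can be lowered.

**Theorem 6.1.** *The infimum of $h^0/\sigma$ over convergent two-block row-wise methods is $1/4$.*

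**Proof.** Theorem 2.1 gives the lower bound. For the upper bound, apply the relaxed ADMM of Eckstein and Bertsekas [3], with $\alpha\in(0,2)$, to the blocks $x_1$ and $(x_2,z)$, where $z\ge0$ is the slack. With $t^k=u_2^k-z^k-b$, it reads

$$
y_1^k=\lambda^{k-1}-\beta(u_1^k+t^{k-1}),\qquad y_2^k=\lambda^k,
$$

$$
\lambda^k+\beta t^k=\lambda^{k-1}+\beta t^{k-1}-\alpha\beta(u_1^k+t^{k-1}),
$$

with $\lambda^k$ and $z^k$ nonnegative and complementary. Its second subproblem has a piecewise quadratic penalty. For $g^k=r^k-z^k$, these equations give

$$
g^k=(1-\alpha)(g^{k-1}+\Delta u_1^k)-\Delta\lambda^k/\beta,\qquad y_1^k=\lambda^{k-1}-\beta(g^{k-1}+\Delta u_1^k).
$$

So the method is row-wise, with

$$
\tau_l=(1-\alpha)^l/\beta,\qquad \sigma=\alpha\beta,\qquad H^+=H^0=(\beta/\alpha)e_1e_1^T.
$$

To check convergence, collect all rows into vectors and put $s^k=\lambda^k+\beta t^k$. Let stars denote values at a saddle point. Expanding the square gives

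$$
\|s^k-s^*\|^2=\|s^{k-1}-s^*\|^2-2\alpha\beta E^k-\alpha(2-\alpha)\beta^2\|A_1x_1^k+t^{k-1}\|^2,
$$

where

$$
E^k=(y_1^k-\lambda^*)^TA_1(x_1^k-x_1^*)+(\lambda^{k-1}-\lambda^*)^T(t^{k-1}-t^*).
$$

For $\mu$-strongly convex objectives and $k\ge2$, the optimality conditions and complementarity yield

$$
E^k\ge\mu\|x_1^k-x_1^*\|^2+\mu\|x_2^{k-1}-x_2^*\|^2.
$$

The $E^k$ are summable, so $x^k\to x^*$. Finally, $h^0/\sigma=1/\alpha^2\to1/4$ as $\alpha\to2$. □

### 6.2 Extensions without a correction step

We next consider schemes that keep the subproblems of ADMM and use only the latest iterates. They use (2.3), and in each row they take

$$
\begin{aligned}
\varphi_1^k(t)&=\tfrac\beta2\big(t-\psi_1(u_1^{k-1},u_2^{k-1},\lambda^{k-1},b)\big)^2,\\
\varphi_2^k(t)&=\tfrac\beta2\big(t-\psi_2(u_1^{k},u_2^{k-1},\lambda^{k-1},b)\big)^2.
\end{aligned}\tag{6.1}
$$

Writing $r=u_1+u_2-b$, we impose two requirements on $\psi_i(u_1,u_2,\lambda,b)$.

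- **Solutions are fixed points:** $\psi_i=u_i+\lambda/\beta$ when $\lambda\ge0$, $r\ge0$ and $\lambda r=0$.
- **Clearly active rows follow ADMM:** $\psi_i=u_i-r+\lambda/\beta$ when $\lambda\ge C_0(1+|r|)$, for some constant $C_0$.

For example, $\psi_i=u_i+[\lambda/\beta-r]_+$ satisfies both.

**Theorem 6.2.** *For all $\beta,\sigma>0$ and all globally Lipschitz $\psi_1,\psi_2$ satisfying these two requirements, the scheme (2.1), (2.3), (6.1) is not convergent.*

**Proof.** The pair $(\lambda^k,z^k)$ is complementary, and $r^k-z^k=-\Delta\lambda^k/\sigma$. Hence both arguments in (6.1) are within $O(D^k)$ of a point covered by the first requirement. Lipschitz continuity gives (A1).

If $\lambda^k/D^k$ is large, then $r^k=-\Delta\lambda^k/\sigma$ and the second requirement applies. It gives

$$
y_2^k=\lambda^k-(1-\beta/\sigma)\Delta\lambda^k,\qquad y_1^k=y_2^k+\beta\Delta u_2^k.
$$

Thus (A2) holds with $h^+=\beta$.

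If $z^k/D^k$ is large, then also $z^{k-1}>0$. So $\lambda^{k-1}=0$, and both arguments in (6.1) have positive residual. The first requirement gives $y^k=-\beta\Delta u^k$. Thus (A3) holds with $H^0=\beta I$ and $h^0=2\beta$. This violates part 2 of Theorem 2.1. □

### 6.3 The cost of inactive constraints

Consider the problem with $p\ge2$ free scalar blocks

$$
\min\big\{\tfrac12\|x\|^2\ \big|\ \mathbf 1^Tx\ge b\ \text{ repeated $m$ times}\big\},\qquad b\le-p.\tag{6.2}
$$

Start at rest, with $x^l=x^0$ and $\lambda^l=0$ for $l\le0$, where $\|x^0\|\le1$. The unsplit ALM (1.2) solves this problem in one step.

**Theorem 6.3.** *Fix a convergent row-wise method with $p\ge2$. Suppose that on (6.2) it satisfies $\|x^k\|\le K_m\rho_m^k$ for all such $b$ and $x^0$. Then*

$$
\rho_m\ge1-\frac{8+o(1)}{\sigma m}\qquad(m\to\infty).
$$

**Proof.** We may assume $0<\rho_m<1$. The subproblems give $x^k=my^k$. For sufficiently negative $b$, induction in (2.2) shows that every multiplier is zero. Also $D^k$ is bounded independently of $b$.

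Let $b\to-\infty$ along a sequence for which every $x^k$ converges. By (A3), the limit obeys the assumed bound and

$$
x^k=-m\sum_{l\ge0}H_l^0\Delta x^{k-l},\qquad k\ge1.
$$

The function $X(w)=\sum_{k\ge1}\Delta x^kw^{k-1}$ therefore satisfies

$$
\big(I+m(1-w)\hat H^0(w)\big)X(w)=-x^0,\qquad |w|<\min\{1/\rho_m,1/\varrho\}.
$$

Since $x^0$ can range over a basis, the matrix on the left is nonsingular in this disc.

Put $w=1+t/m$. Its determinant tends locally uniformly to $\det(I-tH^0)$. By Theorem 2.1, $H^0$ is symmetric and has an eigenvalue at least $\sigma/8$. Hurwitz's theorem gives a singular point with $|w|\le1+(8+o(1))/(\sigma m)$. For large $m$ this is less than $1/\varrho$, and the assertion follows. □

**Remark 6.1.** The dual-primal algorithm of [6] has this order of slowdown. While the constraints in (6.2) are inactive, its iteration matrix is

$$
I-\nu L^{-T}(I+\beta mL)^{-1}=I-\frac{\nu}{\beta m}(LL^T)^{-1}+O(m^{-2}).
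$$

For fixed $p$, $\beta$ and $\nu$, its spectral radius is $1-\Theta(1/m)$.

## 7 Panorama

Theorem 2.1 gives a short test for proposed extensions. We illustrate it with two more schemes, both using (2.3) with $\sigma=\beta$.

The direct extension with the slack as a third block has

$$
y_2^k=\lambda^k-\beta\Delta z^k,\qquad y_1^k=y_2^k+\beta\Delta u_2^k.
$$

Since $z^k=r^k+\Delta\lambda^k/\beta$, it is row-wise with $H^+=H^0=\beta L$. This matrix is not symmetric, which recovers the failure of convergence established in [14].

Alternating minimization of the augmented Lagrangian in (1.2) has

$$
y_1^k=[\lambda^k-\beta z^k+\beta\Delta u_2^k]_+,\qquad y_2^k=\lambda^k.
$$

It agrees with ADMM on clearly active rows and has $H^0=0$.

| Two-block method | $H^0$ symmetric | $h^+$ | $h^0$ | Convergent |
|---|---|---|---|---|
| Direct extension with a slack block | no | $\beta$ | $\beta$ | no |
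| Alternating version of (1.2) | yes | $\beta$ | $0$ | no |
| Any scheme in Theorem 6.2 | yes | $\beta$ | $2\beta$ | no |
| Both algorithms of [6] | yes | $\beta/\nu$ | $\beta/\nu$ | yes |
| Relaxed ADMM in Theorem 6.1 | yes | $\beta/\alpha$ | $\beta/\alpha$ | yes |

The second and third lines show that too little and too much damping on inactive rows both destroy convergence.

## 8 Conclusions

A convergent row-wise method with at least two blocks must give the same weight to motion along active and inactive constraints. For two blocks, the infimum of this weight is one quarter of the multiplier step. Within this class, the damping of the algorithms of [6] can therefore be reduced by at most the factor $4/\nu$ at a given multiplier step. Their slowdown on inactive constraints cannot be avoided, and the memoryless schemes of Theorem 6.2 cannot replace their correction step.

The conditions in Theorem 2.1 are necessary; we do not claim that they are sufficient. The counterexamples may have long periods and many constraints. The class excludes rules that use information from other rows, parameters tuned to the problem data, and time-dependent safeguards such as the summable penalty changes in [7]. A convergent splitting method that discards inactive constraints must leave the class, for example in one of these ways.
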